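\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ot}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\avg}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Nonlinear Laplacians on Balanced Directed Graphs\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm for the nonlinear Laplacian system $\sum_j w_{ij}h_{ij}(x_i-x_j)=b_i$ on a connected graph with $n$ nodes and $m$ edges, where each $h_{ij}$ vanishes at $0$ and has slopes in $[1/k,k]$. The two directions of an edge may have different weights and functions, provided that the system is \emph{balanced}: its left sides sum to zero for every $x$. The algorithm returns an $\epsilon$-accurate solution after an expected $\Ot(m\log(kn/\epsilon))$ real arithmetic operations and function evaluations, whatever the weights. The bound of Friedman and Landsberg, for undirected graphs, was $\Ot(k^2mn\log(kn/\epsilon))$. A balanced system consists of an undirected nonlinear Laplacian and a linear drift along a circulation. With nonzero drift it is not the gradient of an energy, so it falls outside the fast algorithms for convex flows. Our analysis shows that the drift acts locally on any laminar family of cuts, and simulates the resulting circuit by passing waves at adaptive rates.
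\end{abstract}

\section{Introduction}

Since Spielman and Teng \cite{ST} solved Laplacian systems in nearly linear time, their theorem has been extended in two directions. One keeps the equations linear and lets the graph be directed, with Eulerian graphs as the central case \cite{CKK}. The other keeps the variational structure and lets the edges be nonlinear. In this second direction Friedman and Landsberg \cite{FL} studied $Lx=b$ for
\begin{equation}\label{eq:L}
(Lx)_i=\sum_{j\sim i} w_{ij}h_{ij}(x_i-x_j),
\end{equation}
with symmetric weights and odd functions $h_{ij}$ of slope between $1/k$ and $k$. They obtained the running time $\Ot(k^2mn\log(kn/\epsilon))$. They left open the removal of the factor $n$, the right dependence on $k$, and the extension to asymmetric systems on directed graphs.

We address these three questions with one algorithm. In the real arithmetic model its expected running time is
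\[
\Ot(m\log(kn/\epsilon)),
\]
with no dependence on the weights. It needs the same slope bounds, but in place of symmetry it needs only $h_{ij}(0)=0$ and the conservation law $\sum_i(Lx)_i=0$ for all $x$. The class contains the operators of \cite{FL}, linear Eulerian Laplacians, and sums of the two, which describe nonlinear diffusion in a circulating medium. The conservation law is a real restriction: it forces the non-reciprocal part of $L$ to be linear (Lemma~\ref{lem:model}).

Two observations drive the proof. First, the non-reciprocal part couples two sets of a laminar family only through edges that cross both. This lets us rewrite the system as a circuit of small devices. Second, such a circuit can be simulated with work nearly linear in its size plus the $\ell_1$ norm of its equilibrium. Each wire carries averaged waves and doubles its own clock rate when its buffer overflows, and the energy lost in an overflow pays for the faster clock. The simulation uses only the monotonicity of the devices.

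\section{Related Work}

The algorithm of \cite{FL} extends the cycle updates of Kelner et al.\ \cite{KOSZ}. Its problem is a separable convex flow problem, and much more is now known about those. Chen et al.\ \cite{CKL} solve them in $m^{1+o(1)}$ time, given self-concordant barriers for the edge costs and quasi-polynomially bounded data, and van den Brand et al.\ \cite{BCK} do so deterministically. Livne \cite{Livne} reports empirically linear running times. Most recently, Wice \cite{Wice} solved minimum-cost flow with integer data of size $W$ in $m\log^{O(1)}(nW)$ expected time. Convex costs can be treated by piecewise linear approximation \cite{HS}, so after \cite{Wice} a bound of the form $m\log^{O(1)}(nkW/\epsilon)$ is to be expected for undirected systems. For those, our gain is the single leading logarithm and the absence of $W$.

Our main contribution concerns systems with drift. The flow algorithms above minimize a separable convex function, and its optimality equations have a symmetric Jacobian even when the arcs are directed. Directed Laplacian solvers \cite{CKK} handle asymmetric Jacobians, but only for linear equations. Using them inside a splitting method \cite{LM} takes a number of solves polynomial in $k$. We know of no earlier almost-linear bound for balanced systems with polylogarithmic dependence on $k$.

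The closest work in technique is \cite{Wice}. It uses the cuts of one congestion approximator \cite{RST,Peng} as coordinates throughout a phase, and bounds the $\ell_1$ norm of the target in those coordinates. Our phases share this outline. Its inner loop is an accelerated stochastic minimization, and ours is the wave simulation. Wave variables, and their stability under delay, come from wave digital filters \cite{Fettweis} and teleoperation \cite{AS}. With equal delays they give the Peaceman--Rachford iteration \cite{LM}, which is applied to nonlinear resistor networks in \cite{ACLP}. What we add is the overflow rule and its work bound. We also use Minty's parametrization of monotone curves \cite{Minty}, capacity windows as in \cite{BK}, and heavy paths \cite{SlT}.

\section{Directed Model and Relaxation}

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and $m$ edges. Give each edge a reference orientation $e=(i,j)$, and write $(Bx)_e=x_i-x_j$. The edge has two weights $w_{ij},w_{ji}\ge0$ with $w_e=(w_{ij}+w_{ji})/2>0$, and two functions $h_{ij},h_{ji}:\mathbb R\to\mathbb R$. Each function vanishes at $0$, and its slopes (difference quotients) lie in $[1/k,k]$. We call the operator \eqref{eq:L} \emph{balanced} if $\sum_i(Lx)_i=0$ for all $x$. We assume throughout that $L$ is balanced, that $\sum_i b_i=0$ and that $0<\epsilon<1$.

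We charge unit time for an evaluation of $h_{ij}$ and for an arithmetic operation or comparison on reals, including a square root or an integer logarithm. Unlike \cite{FL}, we use no oracle for $h_{ij}'$ or $h_{ij}^{-1}$, and we do not require $vh_{ij}'(v)$ to increase. We write $\Ot(T)$ for $O(T\log^{O(1)}T)$, and $\|y\|_w^2=\sum_e w_e(By)_e^2$.

\begin{lemma}\label{lem:model}
There are functions $\rho_e$ and a circulation $c$, that is, a vector with $B^Tc=0$, such that $Lx=B^T\rho(Bx)+Kx$, where
\begin{equation}\label{eq:K}
y^TKx=\sum_{e=(i,j)}c_e(y_i+y_j)(x_i-x_j)=\sum_{e=(i,j)}c_e(y_jx_i-y_ix_j).
\end{equation}
Moreover $\rho_e(0)=0$, and the slopes of $\rho_e$ lie in $[\max(w_e/k,|c_e|),\,kw_e]$.
\end{lemma}
\begin{proof}
Put $\psi_e(v)=w_{ij}h_{ij}(v)+w_{ji}h_{ji}(-v)$. Balance says that $\sum_e\psi_e((Bx)_e)=0$. Fix $e=(i,j)$, take this identity at $x=s\one_i-t\one_j$, and subtract it at $s\one_i$ and at $-t\one_j$. No other edge meets both $i$ and $j$, so we get $\psi_e(s+t)=\psi_e(s)+\psi_e(t)$. By continuity $\psi_e(v)=2c_ev$, and balance now reads $B^Tc=0$.

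Let $\rho_e(v)=(w_{ij}h_{ij}(v)-w_{ji}h_{ji}(-v))/2$. With $v=x_i-x_j$, the edge contributes $\rho_e(v)+c_ev$ to $(Lx)_i$ and $-\rho_e(v)+c_ev$ to $(Lx)_j$. This gives the first sum in \eqref{eq:K}. The two sums differ by $\sum_ec_e(x_iy_i-x_jy_j)=0$. Finally, if $a,a'\ge0$ are corresponding slopes of $w_{ij}h_{ij}$ and $w_{ji}h_{ji}$, then the slope of $\rho_e$ is $(a+a')/2$, while $c_e=(a-a')/2$.
\end{proof}

From now on we use only the conclusions of this lemma. The matrix $K$ is skew-symmetric and $K\one=0$, so
\begin{equation}\label{eq:mono}
(x-y)^T(Lx-Ly)\ge\|x-y\|_w^2/k .
\end{equation}
A continuous strongly monotone map of $\one^\perp$ to itself is a bijection \cite{Minty}. Hence $Lx=b$ has a solution $x^*$, unique up to a constant. Put $g^*=Bx^*$ and $f^*=\rho(g^*)$.

We relax the system by dropping the edge laws $f=\rho(Bx)$. A pair $(x,f)$ is \emph{feasible} if $B^Tf+Kx=b$. For a feasible pair with $g=Bx$,
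\begin{equation}\label{eq:orth}
\sum_e(g_e-g_e^*)(f_e-f_e^*)=-(x-x^*)^TK(x-x^*)=0 .
\end{equation}

\section{Duality and Boxes}

We measure the error on an edge by the nonnegative convex functions
\[
P_e(g)=\int_{g_e^*}^{g}(\rho_e(s)-f_e^*)\,ds,\qquad
Q_e(f)=\int_{f_e^*}^{f}(\rho_e^{-1}(s)-g_e^*)\,ds .
\]
They appear only in the analysis. Young's inequality gives
\begin{equation}\label{eq:young}
P_e(g)+Q_e(f)\ge(g-g_e^*)(f-f_e^*),\quad\text{with equality if }f=\rho_e(g).
\end{equation}
The \emph{gap} of the box $[g-\sigma,g+\sigma]\times[f-\phi,f+\phi]$ is
\[
\Psi_e(g,f,\sigma,\phi)=\tfrac12\big[P_e(g+\sigma)+P_e(g-\sigma)+Q_e(f+\phi)+Q_e(f-\phi)\big].
\]
It is jointly convex in its four arguments and nondecreasing in $\sigma,\phi\ge0$. By convexity and nonnegativity,
\begin{equation}\label{eq:inside}
P_e(g')+Q_e(f')\le2\Psi_e(g,f,\sigma,\phi)\quad\text{for every $(g',f')$ in the box.}
\end{equation}
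A \emph{chord box} is one whose lower left and upper right corners lie on the graph of $\rho_e$. For such a box the equality case of \eqref{eq:young} gives
\begin{equation}\label{eq:chord}
\Psi_e(g,f,\sigma,\phi)=(g-g_e^*)(f-f_e^*)+\sigma\phi .
\end{equation}

A \emph{state} $(x,\phi,\mu)$ consists of a potential $x$, capacities $\phi_e>0$ and a scale $\mu>0$. We write $g=Bx$ and $\sigma_e=\mu/\phi_e$. The state is \emph{centered} if there is a flow $f$ such that $(x,f)$ is feasible and
\begin{equation}\label{eq:centered}
\sum_e\Psi_e(g_e,f_e,\sigma_e,\phi_e)\le80m\mu,\qquad \phi_e^2\ge\mu|c_e|\ \text{ for all }e.
\end{equation}
The algorithm never computes this $f$. Each phase will turn a centered state into one with scale $9\mu/16$.

Within a phase we use \emph{rescaled coordinates} on each edge, in which $(p,q)$ stands for the point $(g_e+\sigma_ep,\ \rho_e(g_e)+\phi_eq)$. The graph of $\rho_e$ becomes the graph of an increasing function $r_e$ with $r_e(0)=0$. The solution becomes a point $(p_e^*,q_e^*)$ on it.

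\begin{lemma}\label{lem:l1}
In a centered state, $\|p^*\|_1\le161m$ and $\|q^*\|_1\le160m$. For each $e$, the part of the graph of $r_e$ with $|p+q|\le1000m$ has width at least $1$ and height at least $1$.
\end{lemma}
\begin{proof}
Let $q_e^0$ be the rescaled value of $f_e$, and let $\Psi_e$ be the term of $e$ in \eqref{eq:centered}. Apply \eqref{eq:young} and \eqref{eq:inside} at the corner $(g_e+a\sigma_e,f_e+a'\phi_e)$, where $a,a'\in\{\pm1\}$ are the signs of $f_e-f_e^*$ and of $g_e-g_e^*$ respectively. This gives
\[
2\Psi_e\ge(g_e-g_e^*)(f_e-f_e^*)+\mu\big(|p_e^*|+|q_e^0-q_e^*|-1\big).
\]
Summing and using \eqref{eq:orth}, we get $\|p^*\|_1+\|q^0-q^*\|_1\le161m$.

A nonnegative differentiable convex function $F$ satisfies $t|F'(s)|\le\max_\pm F(s\pm t)$. For $F=P_e$, $s=g_e$ and $t=\sigma_e$ this gives $\mu|q_e^*|\le2\Psi_e$, so $\|q^*\|_1\le160m$. With $t=\sigma_e/2$ it gives $|r_e(p)-q_e^*|\le320m$ whenever $|p|\le1/2$. In the same way, $F=Q_e$ gives $|r_e^{-1}(q)-p_e^*|\le320m$ whenever $|q-q_e^0|\le1/2$. Both of these arcs lie in $|p+q|\le1000m$.
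\end{proof}

\section{Edge Updates}

The only nonlinear operation of the algorithm acts on one edge. It finds a chord box of area comparable to $\mu$ whose center is close to a given line $p+q=y$.

\begin{lemma}\label{lem:edge}
Let the state be centered, $Y\ge1001m$ and $|y|\le Y$. In $O(\log^2Y)$ time we can compute $p,q$ and $\hat\phi>0$ with $p+q=y$ and the following property. In rescaled coordinates, $e$ has a chord box with center $(\hat p,q)$ and half-sides $\hat\sigma,\hat\phi$, where
\[
|\hat p-p|\le1/12,\qquad \hat\sigma\hat\phi\ge1,
\]
and the gap $\mu E_e$ of this box satisfies
\begin{equation}\label{eq:E}
0\le E_e\le(p-p_e^*)(q-q_e^*)+5 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma=1/(8Y)$, and interpolate $r_e$ linearly on the grid $\gamma\mathbb Z$. At each height, the interpolant and $r_e$ are within horizontal distance $\gamma$. Let $\Gamma(s)$ be the point of the interpolant whose coordinates sum to $s$. Both coordinates lie between $0$ and $s$. For $|s|\le3Y$, a binary search over the grid therefore finds $\Gamma(s)$ exactly in $O(\log Y)$ time.

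For $0\le t\le2Y$, consider the box with corners $\Gamma(y-t)$ and $\Gamma(y+t)$. Its half-sides are nondecreasing in $t$ and sum to $t$, so their product is $2Y$-Lipschitz. The product is $0$ at $t=0$. At $t=2Y$ both half-sides are at least $1/4$ by Lemma~\ref{lem:l1}, so the product is at least $Y/4>3$. Thus $O(\log Y)$ bisection steps find a $t$ with product in $[2,3]$. Return the center $(p,q)$ and the half-height $\hat\phi$ of that box.

Now slide its two corners horizontally onto the graph of $r_e$. The center and the half-width change by at most $\gamma$, so the resulting chord box has $1\le\hat\sigma\hat\phi\le4$. By \eqref{eq:chord}, $E_e=(\hat p-p_e^*)(q-q_e^*)+\hat\sigma\hat\phi$. Since $|q-q_e^*|\le4Y$, this implies \eqref{eq:E}.
\end{proof}

\section{Cut Trees}

Given capacities $\phi$, let $\partial S$ be the set of edges crossing $S\subseteq V$, and let $\cp(S)=\sum_{e\in\partial S}\phi_e$. A \emph{cut tree} is a laminar family $\cS$ of nonempty proper subsets of $V$, so any two members are nested or disjoint. Its \emph{depth} is the largest number of members containing one node. It has \emph{quality} $\alpha\ge1$ if every $d\perp\one$ with $|\one_S^Td|\le\cp(S)$ for all $S\in\cS$ equals $B^Tf$ for some $f$ with $|f_e|\le\alpha\phi_e$.

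We also need the dual form of this property. Define
\[
\cost(y)=\min\Big\{\sum_{S\in\cS}|\gamma_S|\cp(S):\ y=\gamma\one+\sum_{S\in\cS}\gamma_S\one_S\Big\}.
\]
By linear programming duality, $\cost(y)$ is the supremum of $y^Td$ over the vectors $d$ above. By the max-flow min-cut theorem, quality $\alpha$ is then equivalent to $\cost(\one_X)\le\alpha\cp(X)$ for every $X\subseteq V$. Summing over the level sets of $y$ gives
\begin{equation}\label{eq:cost}
\cost(y)\le\alpha\sum_e\phi_e|(By)_e| .
\end{equation}

We rely on the following known construction. For this form of the statement see also \cite[Theorem 3.2]{LNPS} and \cite{LRW}.

\begin{theorem}[R\"acke, Shah and T\"aubig \cite{RST}; Peng \cite{Peng}]\label{thm:tree}
Given a connected graph with $m'$ edges and integer capacities in $[1,U]$, a randomized algorithm runs in $m'\log^{O(1)}(2m'U)$ time and, with probability at least $1/2$, returns a cut tree whose depth and quality are $\log^{O(1)}(2m'U)$.
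\end{theorem}

In the next section we remove the dependence on $U$, in the following form.

\begin{lemma}\label{lem:tree}
For any positive real capacities on $G$ and any $0<\delta\le1/2$, a randomized algorithm runs in $m\log^{O(1)}(n/\delta)$ time and, with probability at least $1-\delta$, returns a cut tree of depth at most $D=O(\log^2n)$ and quality $\alpha=\log^{O(1)}n$.
\end{lemma}

Laminarity is what makes the drift manageable. Write $\chi_{eS}=(B\one_S)_e$, and let $\cS_e=\{S\in\cS:e\in\partial S\}$. This set has at most $2D$ members.

\begin{lemma}\label{lem:local}
Let $\cS$ be a cut tree. For $S,S'\in\cS_e$ put
\[
K^e_{SS'}=\begin{cases}0&\text{if }S'=S,\\ -c_e\chi_{eS'}&\text{if }S'\subsetneq S,\\ c_e\chi_{eS'}&\text{otherwise.}\end{cases}
\]
Each $K^e$ is skew-symmetric, and $\one_S^TK\one_{S'}=\sum_{e\in\partial S\cap\partial S'}K^e_{SS'}$ for all $S,S'\in\cS$.
\end{lemma}
\begin{proof}
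If $S$ and $S'$ are disjoint, only edges joining them contribute to the second sum in \eqref{eq:K}, and each contributes $c_e\chi_{eS'}$. If they are strictly nested, replace the larger by its complement. This makes them disjoint, and it negates $\one_S^TK\one_{S'}$ because $K\one=K^T\one=0$. The formula follows, the case $S=S'$ being trivial. For skew-symmetry, note that $\chi_{eS}=-\chi_{eS'}$ for disjoint sets in $\cS_e$, and $\chi_{eS}=\chi_{eS'}$ for nested ones.
\end{proof}

\section{Arbitrary Capacities}

This section proves Lemma~\ref{lem:tree}, and nothing else in it is used later. The difficulty is that the result must be a single laminar family, so we cannot take a union of trees.

\paragraph{Amplification.}
Add the singletons to each tree returned by Theorem~\ref{thm:tree}. Computing $\cost(\one_X)$ is then a minimum cut problem in the tree: label the leaves by $\one_X$, and pay $\cp(S)$ when $S$ and its parent have different labels. In particular, some optimal representation has coefficients in $\{0,\pm1\}$ and constant term $0$ or $1$. Precompute, for each node and label, the cost of its subtree when all leaves are labeled $0$. A dynamic program then finds $\cost(\one_X)$ by visiting only the ancestors of $X$.

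Run Theorem~\ref{thm:tree} independently $O(\log(n/\delta))$ times, discard outputs of excessive depth, and let $\alpha_1$ be the promised quality. Keep a tree in which every set $X$ of every other tree has cost at most $\alpha_1\cp(X)$. If some run succeeds, such a tree exists, and every such tree has quality $\alpha_1^2$.

Let $Z=Cn^3$ for a large constant $C$. We apply this procedure to graphs with $O(m)$ edges in total and capacity ratios at most $Z^5$, rounding capacities to integers at the loss of a factor $2$. With probability $1-\delta$ all the resulting trees have quality $\alpha_0=\log^{O(1)}Z$, and we assume that they do. We choose $C$ so that $Z\ge\max(20n^3,4\alpha_0^2)$. Put $\theta_j=Z^{2j}$ for $j\in\mathbb Z$.

\paragraph{One partition for each scale.}
Contract the edges of capacity at least $\theta_{j+1}$, and delete those below $\theta_{j-1}$. Write $\cp_j$ for capacity in the resulting graph. For a set that cuts no contracted edge, $\cp_j\le\cp\le\cp_j+m\theta_{j-1}$. Build a tree on each component and add the components themselves. This gives a laminar family $\mathcal T_j$ of at most $2n$ subsets of $V$. If $X$ cuts no contracted edge, then $\one_X$ is a signed sum of indicators of distinct members of $\mathcal T_j$, of total $\cp_j$ at most $\alpha_0\cp(X)$.

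Working upwards, \emph{mark} $S\in\mathcal T_j$ if $\cp_j(S)$ is at most $\theta_j$ plus the total $\cp_j$ of the maximal marked proper subsets of $S$. By induction, a marked set has $\cp_j$ at most $\theta_j$ times the number of its marked subsets, itself included. This is at most $2n\theta_j$. Let $\Pi_j$ be the partition that groups together nodes lying in the same marked sets. It has two properties.
\begin{enumerate}
\item[(a)] The edges between parts have total capacity at most $4n^2\theta_j+m\theta_{j-1}\le5n^2\theta_j$.
\item[(b)] A set $X$ with $\cp(X)\le\theta_j/\alpha_0$ is a union of parts, since all sets in its signed sum are marked.
\end{enumerate}
Together they show that $\Pi_{j+1}$ refines $\Pi_j$. Call a set \emph{simple} if, for some $j$, it lies in one part of $\Pi_j$ and is a union of parts of $\Pi_{j+1}$.

We claim that for every nonempty proper $X\subset V$, the vector $\one_X$ is a signed sum of indicators of simple sets of total capacity at most $5\alpha_0\cp(X)$. Choose $j$ with $\theta_j/Z\le\cp(X)<\theta_jZ$, and expand $\one_X$ in $\mathcal T_j$. Split each unmarked term $S$ into the union $U$ of its marked subsets and the remainder $W$. Because $S$ is unmarked, $\cp_j(U)\le\cp_j(S)$, and so $\cp_j(W)\le2\cp_j(S)$. The terms now have total capacity at most
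\[
3\alpha_0\cp(X)+4nm\theta_{j-1}\le4\alpha_0\cp(X)\le\theta_{j+1}/\alpha_0 .
\]
Each $W$ lies in one part of $\Pi_j$, so it is simple by (b). There are at most $2n$ other terms, and each is a union of parts of $\Pi_j$. Splitting them along $\Pi_{j-1}$ makes them simple. By (a), this adds at most $20n^3\theta_{j-1}\le\cp(X)$ to the total, which proves the claim.

\paragraph{One laminar family.}
Let $M\in\Pi_j$ be a part that $\Pi_{j+1}$ splits. Contract each of its subparts, contract $V\setminus M$ to one outside node, and delete the edges below $\theta_{j-1}$. Omit the outside node if it is empty or isolated. By (b), every nonempty proper subset $W$ of $M$ has
\[
\cp(W)>\theta_j/\alpha_0\ge2nm\theta_{j-1},
\]
so the graph is connected. Build a tree on it, and complement the sets that contain the outside node. The result is a laminar family of subsets of $M$, each a union of subparts.

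Let $\mathcal F$ consist of all these sets and all parts of all $\Pi_j$. This family is laminar. Let $W$ be a nonempty proper union of subparts of $M$. The tree for $M$ expresses $\one_W$ as a signed sum of at most $2n$ indicators from $\mathcal F$. Indeed, the constant term vanishes if there is an outside node, and otherwise it contributes at most the term $\one_M$. The total capacity of the terms is at most $\alpha_0\cp(W)+2nm\theta_{j-1}\le2\alpha_0\cp(W)$. Every other nonempty simple set belongs to $\mathcal F$. By the claim, $\mathcal F\setminus\{V\}$ has quality $10\alpha_0^2$.

Scale $j$ involves only edges with capacity in $[\theta_{j-1},\theta_{j+2})$, and $\Pi_j=\Pi_{j+1}$ if there are none. Sort the edges and visit the remaining scales in decreasing order. Maintain the contractions and the partitions by union--find, and ignore isolated nodes. Every edge is used $O(1)$ times, so we obtain $\mathcal F$, stored as a rooted tree, within the stated time. The capacities of its sets follow from lowest common ancestors and subtree sums.

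\paragraph{Small depth.}
Split the forest $\mathcal F\setminus\{V\}$ into heavy paths, so that the sets containing any one node lie on $O(\log n)$ paths. For a path $S_1\supset\dots\supset S_r$, put $S_{r+1}=\emptyset$. Hold a balanced knockout tournament on $1,\dots,r+1$, seated in this order, in which the smaller capacity wins. The empty set is the champion. Replace the path by the sets $S_a\setminus S_{a'}$, one for each match between $a<a'$.

The intervals $[a,a')$ are laminar. Disjoint brackets give disjoint intervals. A match in a sub-bracket containing $a$ or $a'$ has that index as an endpoint, and any other sub-bracket lies wholly between $a$ and $a'$ or wholly outside them. A subtree hanging off the path lies within a single $S_a\setminus S_{a+1}$. So the new family is laminar, and its depth is $O(\log^2n)$.

Finally, pass from $a$ to the index that beat it, and continue to the champion. This writes $\one_{S_a}$ as a signed sum of $O(\log n)$ new indicators, each of capacity at most $2\cp(S_a)$. The quality grows by a factor $O(\log n)$, and Lemma~\ref{lem:tree} follows.\qed

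\section{The Circuit}

Fix a centered state and a cut tree $\cS$ of depth at most $D$ and quality $\alpha$ for its capacities. We look for a correction to $x$ of the form
\begin{equation}\label{eq:z}
z=\mu\sum_{S\in\cS}\beta_S\one_S/\cp(S).
\end{equation}
For $S,S'\in\cS_e$ put $\lambda_{eS}=\phi_e/\cp(S)$ and $\kappa^e_{SS'}=\mu K^e_{SS'}/\phi_e^2$. Then $\sum_{e\in\partial S}\lambda_{eS}=1$, and $|\kappa^e_{SS'}|\le1$ by \eqref{eq:centered}. Also put $d_S=\one_S^T(b-Lx)/\cp(S)$. Products of edge vectors are taken entrywise. For any $q\in\mathbb R^E$, the definitions and Lemma~\ref{lem:local} give
\begin{align}
(Bz)_e/\sigma_e&=\sum_{S\in\cS_e}\chi_{eS}\lambda_{eS}\beta_S,\label{eq:kvl}\\
\frac{\one_S^T(B^T(\phi q)+Kz)}{\cp(S)}&=\sum_{e\in\partial S}\lambda_{eS}\Big(\chi_{eS}q_e+\sum_{S'\in\cS_e}\kappa^e_{SS'}\lambda_{eS'}\beta_{S'}\Big).\label{eq:kcl}
\end{align}

We realize these sums by a circuit. Each device has ports, and each port has a voltage $v$ and a current $u$. Every port is joined by a wire to exactly one other port. The \emph{wire conditions} are $v=v'$ and $u=-u'$. There are four kinds of device.
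\begin{itemize}
\item Each $S\in\cS$ has a \emph{source}, with one port and the equation $u=-d_S$. Its voltage is called $\beta_S$.
\item Each edge $e$ has a \emph{resistor}, with one port. Its voltage and current are called $p_e$ and $q_e$.
\item Each edge $e$ has a \emph{junction}, with a port $0$ wired to the resistor and a port for each $S\in\cS_e$. Its equations are
\[
v_0=\sum_{S\in\cS_e}\chi_{eS}v_S,\qquad u_S=-\chi_{eS}u_0+\sum_{S'\in\cS_e}\kappa^e_{SS'}v_{S'} .
\]
\item The source of $S$ is connected to the $S$-ports of the junctions of $\partial S$ by a balanced binary tree of \emph{splitters}. A splitter has a parent port $0$ and child ports $1,2$. Let $\lambda_1+\lambda_2=1$ be proportional to the total capacities of the edges below the two children. Its equations are $v_1=\lambda_1v_0$, $v_2=\lambda_2v_0$ and $u_0+\lambda_1u_1+\lambda_2u_2=0$.
\end{itemize}
There are $N=O(mD)$ ports, and at most $H=\lceil\log_2m\rceil+1$ wires lead from a source down to a junction. We call sources, junctions and splitters \emph{linear}. Each has as many equations as ports, and any two solutions of its equations satisfy
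\begin{equation}\label{eq:lossless}
(v-v')^T(u-u')=0 .
\end{equation}
For a junction, this follows from the skew-symmetry of $\kappa^e$.

\begin{lemma}\label{lem:eq}
There are port values $(v^*,u^*)$ that satisfy all wire conditions and all linear devices, put each resistor at $(p_e^*,q_e^*)$, and have $\|v^*\|_1+\|u^*\|_1\le R$, for a known $R=O(\alpha DHm)$.
\end{lemma}
\begin{proof}
By \eqref{eq:cost} and Lemma~\ref{lem:l1}, up to a constant $x^*-x$ has the form \eqref{eq:z} with $\|\beta\|_1\le161\alpha m$. Propagate the voltages $\beta_S$ down the splitter trees. Port $S$ of junction $e$ receives $\lambda_{eS}\beta_S$, so by \eqref{eq:kvl} the resistor receives $p_e^*$. Give the resistor current $q_e^*$, and propagate currents upwards. The port facing source $S$ gets the right side of \eqref{eq:kcl}. This equals $d_S$, because $B^T(\phi q^*)+Kz=Lx^*-Lx$.

The voltages on one level of the tree of $S$ have total magnitude $O(|\beta_S|)$. The junction currents have total magnitude $O(D(\|q^*\|_1+\|\beta\|_1))$. Currents are averaged on their way up, so the same bound holds on each level of the trees taken together. Summing over the levels gives $R$.
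\end{proof}

Conversely, small errors on the wires cause only small errors in the graph.

\begin{lemma}\label{lem:approx}
Suppose that port values satisfy all linear devices, and satisfy each wire condition within $\eta=1/(12\alpha DH)$. Define $z$ by \eqref{eq:z}. Then $|(Bz)_e/\sigma_e-p_e|\le1/4$ for all $e$, and there is a $\xi$ with $\|\xi\|_\infty\le1/4$ such that $\big(x+z,\ \rho(g)+\phi(q+\xi)\big)$ is feasible.
\end{lemma}
\begin{proof}
The voltage at port $S$ of junction $e$ is within $H\eta$ of $\lambda_{eS}\beta_S$. Now $e$ crosses at most $D$ sets containing each of its two endpoints. So \eqref{eq:kvl} differs from $p_e$ by at most $(2DH+1)\eta\le1/4$.

Likewise, the current at port $S$ is within $((2D-1)H+1)\eta$ of the bracket in \eqref{eq:kcl}, since $\kappa^e_{SS}=0$. Averaging up the tree adds at most $H\eta$. Hence \eqref{eq:kcl} is within $(2DH+1)\eta\le1/(4\alpha)$ of $d_S$. The residual $d=b-Lx-B^T(\phi q)-Kz$ therefore satisfies $d\perp\one$ and $|\one_S^Td|\le\cp(S)/(4\alpha)$ for all $S\in\cS$. By the definition of quality, $d=B^T(\phi\xi)$ with $\|\xi\|_\infty\le1/4$.
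\end{proof}

\section{Wave Updates}

The \emph{incoming wave} at a port is $y=v+u$, and the \emph{outgoing wave} is $v-u$. The wire conditions say exactly that each incoming wave equals the outgoing wave at the other end of the wire.

Given its incoming waves, a device chooses its port values as follows. A resistor applies Lemma~\ref{lem:edge}. A linear device solves its own equations together with $v+u=y$, in $O(D^3)$ time. This square system is nonsingular, since by \eqref{eq:lossless} a solution of the homogeneous system has $u=-v$ and $v^Tu=0$.

Waves travel in continuous time, through one \emph{buffer} for each port. The input $a(t)$ of the buffer is the outgoing wave at the other end of the wire, and its output is the incoming wave $y(t)$. The buffer has a \emph{rate} $A$ and works in periods of length $1/A$, during which its output is constant. Initially $A=1$ and $y=0$. Let $I$ be the integral of $a$ since the current period began. There are two rules.
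\begin{enumerate}
\item If $|I|$ reaches $1$, the buffer \emph{overflows}. The period ends at once, $A$ doubles, and the output in the next period is $0$.
\item If a period ends without an overflow, the output in the next period is its mean input $AI$.
\end{enumerate}

\begin{lemma}\label{lem:buffer}
If a buffer with piecewise constant input has rate $A$ at time $t$, then $|y|\le A$ on $[0,t]$, at most $At+\log_2A$ periods have ended, and
\[
\Big|\int_0^t(a-y)\Big|\le2(1+\log_2A),\qquad \int_0^t(a^2-y^2)\ge A-1 .
\]
\end{lemma}
\begin{proof}
The first two claims follow directly from the rules. The overflows divide $[0,t]$ into $1+\log_2A$ epochs of constant rate. Within an epoch the first period outputs $0$, and every later period outputs the mean input of the one before. Thus $\int(a-y)$ over the epoch is the input of its last period plus the unsent part of the input of the previous period. Each has magnitude at most $1$.

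By Cauchy--Schwarz, $\int y^2$ over a period is at most $\int a^2$ over the previous period of the epoch. So $\int(a^2-y^2)$ over an epoch is at least $\int a^2$ over its last period. If the epoch has rate $A'$ and ends in an overflow, that period has $|I|=1$ and length at most $1/A'$, so $\int a^2\ge A'$. These rates sum to $1+2+\dots+A/2=A-1$.
\end{proof}

We run the circuit until time $\tau$, with the parameters
\[
Y=C'm^2,\qquad \Lambda=2+\log_2Y,\qquad \tau=\Lambda\max(24\alpha DH,\ R/m).
\]
Here $\tau=\log^{O(1)}n$. We take the constant $C'$ so large that $Y\ge1001m$ and $Y\ge24m\tau+1$. Write $\avg{\cdot}$ for the time average over $[0,\tau]$.

\begin{lemma}\label{lem:wave}
For a centered state and a cut tree of depth at most $D$ and quality $\alpha$, no rate exceeds $Y$, and the run can be simulated in $m\log^{O(1)}n$ time. The averaged port values satisfy the hypothesis of Lemma~\ref{lem:approx}. The chord boxes chosen by the resistors satisfy $\sum_e\avg{E_e}\le6m$.
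\end{lemma}
\begin{proof}
Let $y^*=v^*+u^*$, with $(v^*,u^*)$ from Lemma~\ref{lem:eq}. At these values every buffer has input equal to output. Let $t$ be the first time that some rate exceeds $Y$, or $\tau$ if there is none. At time $t$ all rates are at most $2Y$. Before time $t$ all incoming waves have magnitude at most $Y$, so Lemma~\ref{lem:edge} applies.

The vector $a$ of buffer inputs is a permutation of the outgoing waves. So at every moment before $t$, \eqref{eq:lossless} and \eqref{eq:E} give
\[
\|y-y^*\|_2^2-\|a-y^*\|_2^2=4(v-v^*)^T(u-u^*)=4\sum_e(p_e-p_e^*)(q_e-q_e^*)\ge4\sum_eE_e-20m .
\]
The left side equals $\|y\|_2^2-\|a\|_2^2+2(a-y)^Ty^*$. Integrate over $[0,t]$, and apply Lemma~\ref{lem:buffer} to each buffer $\pi$. Since $\|y^*\|_1\le R$, we obtain
\begin{equation}\label{eq:budget}
\sum_\pi(A_\pi-1)+4\int_0^t\sum_eE_e\ \le\ 20m\tau+4\Lambda R\ \le\ 24m\tau .
\end{equation}
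All terms on the left are nonnegative. Thus every rate is at most $24m\tau+1\le Y$, and so $t=\tau$. The bound $\sum_e\avg{E_e}\le6m$ also follows.

The averages satisfy the linear devices, because their equations are affine. By Lemma~\ref{lem:buffer}, each buffer has $|\avg{a-y}|\le2\Lambda/\tau\le\eta$. For the two buffers of a wire, half the difference of these errors is $\pm\avg{v-v'}$, and half their sum is $-\avg{u+u'}$. So the wire conditions hold within $\eta$.

Finally, all signals are constant between ends of periods. By \eqref{eq:budget} and Lemma~\ref{lem:buffer}, at most $(N+24m\tau)\tau+N\Lambda$ periods end. Keep the next scheduled end or overflow of each buffer in a priority queue, and store each running integral with the time of its last update. The end of a period changes the input of one device, and hence of $O(D)$ buffers. It can therefore be processed in $\log^{O(1)}n$ time.
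\end{proof}

\section{Accuracy}

As in \cite{FL}, we measure error in the norm of the system linearized at its solution. Let $\|y\|_*^2=\sum_e\hat w_e(By)_e^2$, where $\hat w_e=\rho_e(g_e^*)/g_e^*$, or $\hat w_e=w_e$ if $g_e^*=0$. We call $x$ \emph{$\epsilon$-accurate} if $\|x-x^*\|_*\le\epsilon\|x^*\|_*$.

Accuracy can be certified on a spanning tree of maximum $w$-weight. Route $b-Lx$ on this tree by a flow $f^x$, and put $\nu(x)^2=\sum_e(f^x_e)^2/w_e$.

\begin{lemma}\label{lem:acc}
For every $x$ we have $\|x-x^*\|_w/k\le\nu(x)\le3kmn\|x-x^*\|_w$. In particular, $x$ is $\epsilon$-accurate if
\begin{equation}\label{eq:test}
\nu(x)\le\epsilon\,\nu(0)/(3k^3mn).
\end{equation}
\end{lemma}
\begin{proof}
Let $y=x^*-x$. By \eqref{eq:mono}, $\|y\|_w^2/k\le(By)^Tf^x\le\nu(x)\|y\|_w$, which is the lower bound.

Let $e$ be a tree edge with fundamental cut $S$. Then $|f^x_e|=|\one_S^T(Lx^*-Lx)|$, and all edges of $\partial S$ have weight at most $w_e$. The terms involving $\rho$ thus contribute at most $k\sqrt{mw_e}\,\|y\|_w$. To bound $\one_S^TKy$, decompose $c$ without cancellation into at most $m$ simple cycles, and use the first sum in \eqref{eq:K}. A cycle that avoids $\partial S$ contributes $0$. Any other cycle carries an amount $\gamma\le kw_e$, and also $\gamma\le kw_{e'}$ for each of its edges $e'$. It contributes at most $2\gamma\sum_{e'}|(By)_{e'}|\le2k\sqrt{nw_e}\,\|y\|_w$. Hence $|f_e^x|\le3km\sqrt{nw_e}\,\|y\|_w$, and summing over the tree gives the upper bound.

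Under \eqref{eq:test}, the two bounds give $\|x-x^*\|_w\le(\epsilon/k)\|x^*\|_w$. This suffices, since $w_e/k\le\hat w_e\le kw_e$.
\end{proof}

\section{Initialization}

We may assume that $b\ne0$. Put
\begin{equation}\label{eq:init}
x=0,\qquad \mu=k^3\nu(0)^2,\qquad \phi_e=k^2\nu(0)\sqrt{w_e},
\end{equation}
so that $\sigma_e=k\nu(0)/\sqrt{w_e}$ and $\phi_e=kw_e\sigma_e$. By Lemma~\ref{lem:acc}, $|g_e^*|\le\sigma_e$. Once and for all, we replace $\rho_e$ outside this initial interval $[-\sigma_e,\sigma_e]$ by its continuous extension of slope $kw_e$. The new system still has the form in Lemma~\ref{lem:model}, with the same $x^*$ and the same norm $\|\cdot\|_*$.

\begin{lemma}\label{lem:init}
After this replacement, the state \eqref{eq:init} is centered.
\end{lemma}
\begin{proof}
We have $\phi_e^2=\mu kw_e\ge\mu|c_e|$. Let $f$ be the tree routing of $b$, so that $(0,f)$ is feasible. Both $|f_e|$ and $|f_e^*|$ are at most $\phi_e$. On $[-\sigma_e,\sigma_e]$ we have $|\rho_e|\le\phi_e$, and so $P_e\le2\sigma_e\cdot2\phi_e$. On $[-2\phi_e,2\phi_e]$ we have $|\rho_e^{-1}|\le3\sigma_e$, and so $Q_e\le3\phi_e\cdot4\sigma_e$. Each gap is therefore at most $16\mu$.
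\end{proof}

\section{Algorithm and Main Result}

\noindent\textbf{Algorithm: Wave Solver}
\begin{enumerate}
\item INPUT: $G$, the weights $w_{ij}$, the functions $h_{ij}$, and $b$, $k$, $\epsilon$.
\item Compute $c$ and a maximum weight spanning tree, and modify the $\rho_e$ as above. Set
\[
J=\big\lceil\log_{16/9}(12960\,k^{12}m^5n^4/\epsilon^2)\big\rceil .
\]
\item\label{step:start} Set $(x,\phi,\mu)$ by \eqref{eq:init}.
\item Repeat $J$ times:
\begin{enumerate}
\item Build a cut tree for $\phi$ by Lemma~\ref{lem:tree}, with $\delta=1/(2J)$.
\item Run its circuit until time $\tau$. Form $z$ by \eqref{eq:z} from the averages $\avg{\beta_S}$.
\item Set $x\leftarrow x+\frac34z$, \ $\phi_e\leftarrow\frac34\phi_e\avg{\hat\phi_e}$, \ $\mu\leftarrow\frac9{16}\mu$.
\end{enumerate}
\item If \eqref{eq:test} holds, RETURN $x$. Otherwise go back to step~\ref{step:start}.
\end{enumerate}
We also go back to step~\ref{step:start} if no cut tree of depth at most $D$ is produced, if a rate exceeds $Y$, or if a phase exceeds the time bounds of Lemmas~\ref{lem:tree} and~\ref{lem:wave}.

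A phase moves only three quarters of the way. This lets the old boxes absorb the errors of the simulation, even on edges where the new boxes are far narrower.

\begin{lemma}\label{lem:phase}
If a phase starts from a centered state and its cut tree has quality $\alpha$, then it ends in a centered state $(x^+,\phi^+,\mu^+)$.
\end{lemma}
\begin{proof}
Let $f$ be the flow in \eqref{eq:centered}. Lemmas~\ref{lem:edge}, \ref{lem:approx} and~\ref{lem:wave} give vectors $\zeta,\xi$ with entries of magnitude at most $1/3$ such that $Bz=\sigma(\avg{\hat p}+\zeta)$ and the pair $\big(x+z,\ \rho(g)+\phi(\avg q+\xi)\big)$ is feasible. Put
\[
g^+=Bx^+,\qquad f^+=\tfrac14f+\tfrac34\big(\rho(g)+\phi(\avg q+\xi)\big).
\]
Then $(x^+,f^+)$ is feasible. Fix an edge and drop its subscript. We have
\begin{align*}
\big(g^+,f^+,\tfrac34\sigma\avg{\hat\sigma},\phi^+\big)
={}&\tfrac14\big(g+3\sigma\zeta,\ f+3\phi\xi,\ 0,\ 0\big)\\
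&+\tfrac34\big\langle\big(g+\sigma\hat p,\ \rho(g)+\phi q,\ \sigma\hat\sigma,\ \phi\hat\phi\big)\big\rangle .
\end{align*}
The first tuple on the right is a point of the old box. The second is the average of the chord boxes.

Since $\hat\sigma\hat\phi\ge1$ at all times, Cauchy--Schwarz gives $\avg{\hat\sigma}\avg{\hat\phi}\ge1$. Therefore $\sigma^+=\mu^+/\phi^+\le\frac34\sigma\avg{\hat\sigma}$. Monotonicity and convexity of the gap, together with \eqref{eq:inside}, now give
\[
\Psi_e(g^+,f^+,\sigma^+,\phi^+)\le\tfrac12\Psi_e(g,f,\sigma,\phi)+\tfrac34\mu\avg{E_e}.
\]
By Lemma~\ref{lem:wave}, the sum over all edges is at most $40m\mu+4.5m\mu\le80m\mu^+$.

For the second condition in \eqref{eq:centered}, each chord has slope $\phi\hat\phi/(\sigma\hat\sigma)\ge|c_e|$, and $\sigma\hat\sigma\cdot\phi\hat\phi\ge\mu$. Multiplying these gives $\phi\hat\phi\ge\sqrt{\mu|c_e|}$ at all times. Hence $(\phi^+)^2\ge\mu^+|c_e|$.
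\end{proof}

\begin{theorem}\label{thm:main}
Let $L$ be a balanced operator of the form \eqref{eq:L} on a connected graph, with nonnegative weights, $h_{ij}(0)=0$ and all slopes of the $h_{ij}$ in $[1/k,k]$. Let $\sum_ib_i=0$ and $0<\epsilon<1$. Then ``Algorithm: Wave Solver'' returns an $\epsilon$-accurate solution of $Lx=b$. Its expected number of real arithmetic operations and evaluations of the $h_{ij}$ is
\[
\Ot(m\log(kn/\epsilon)),
\]
independently of the weights and of $b$.
\end{theorem}
\begin{proof}
Any returned $x$ is $\epsilon$-accurate by Lemma~\ref{lem:acc}. With probability at least $1/2$, all $J$ constructions of cut trees in an attempt succeed. In that case, Lemmas~\ref{lem:init} and~\ref{lem:phase} show that the final state is centered, with
\[
\mu=(9/16)^Jk^3\nu(0)^2\le\epsilon^2\nu(0)^2/(12960\,k^9m^5n^4).
\]
Since $w_e(g_e-g_e^*)^2/(2k)\le P_e(g_e)\le\Psi_e$, we have $\|x-x^*\|_w^2\le160km\mu$. Lemma~\ref{lem:acc} gives
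\[
\nu(x)\le3kmn\sqrt{160km\mu}\le\epsilon\,\nu(0)/(3k^3mn),
\]
so the test \eqref{eq:test} is passed. The expected number of attempts is therefore at most $2$. By Lemmas~\ref{lem:tree} and~\ref{lem:wave} an attempt takes $Jm\log^{O(1)}(nJ)$ time, and $J=O(\log(kn/\epsilon))$.
\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:main} removes the factor $k^2n$ from the bound of \cite{FL}, and replaces symmetry by a conservation law. Randomness enters only through Theorem~\ref{thm:tree}, so a deterministic construction of cut trees with the same bounds would make the solver deterministic. We have not tried to reduce the hidden powers of $\log n$, which are large. Like \cite{FL}, we have counted exact real operations and have not analyzed finite precision.

The main remaining case is that of unbalanced systems, about which we prove nothing. There a node with two outgoing arcs, and slopes $k$ and $1/k$ on the two sides of $0$, approximates the maximum or the minimum of its neighbors. The equations then resemble those of a stochastic game, and the monotonicity \eqref{eq:mono} that our analysis needs can fail.

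\begin{thebibliography}{99}
\bibitem{ACLP} R.~Alizadeh, T.~Chaffey, D.~Liao-McPherson and A.~Padoan. Simulating nonlinear resistive networks using a behavioral splitting. arXiv:2611.10361, 2026.
\bibitem{AS} R.~J. Anderson and M.~W. Spong. Bilateral control of teleoperators with time delay. \emph{IEEE Trans. Automat. Control} 34, 1989.
\bibitem{BK} A.~A. Bencz\'ur and D.~R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{BCK} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{FOCS}, 2023.
\bibitem{CKL} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022.
\bibitem{CKK} M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao and A.~Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In \emph{FOCS}, 2018.
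\bibitem{Fettweis} A.~Fettweis. Wave digital filters: theory and practice. \emph{Proc. IEEE} 74, 1986.
\bibitem{FL} E.~J. Friedman and A.~S. Landsberg. Duality and nonlinear graph Laplacians. arXiv:1507.07789, 2015.
\bibitem{HS} D.~S. Hochbaum and J.~G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM} 37, 1990.
\bibitem{KOSZ} J.~A. Kelner, L.~Orecchia, A.~Sidford and Z.~A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In \emph{STOC}, 2013.
\bibitem{LNPS} J.~Li, D.~Nanongkai, D.~Panigrahi and T.~Saranurak. Near-linear time approximations for cut problems via fair cuts. In \emph{SODA}, 2023.
\bibitem{LRW} J.~Li, S.~Rao and D.~Wang. Congestion-approximators from the bottom up. In \emph{SODA}, 2025.
\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
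\bibitem{Livne} O.~E. Livne. NLF: a resistor-network framework and linear-time solver for convex network-flow equilibria. arXiv:2607.02041, 2026.
\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{Peng} R.~Peng. Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time. In \emph{SODA}, 2016.
\bibitem{RST} H.~R\"acke, C.~Shah and H.~T\"aubig. Computing cut-based hierarchical decompositions in almost linear time. In \emph{SODA}, 2014.
\bibitem{SlT} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26, 1983.
\bibitem{ST} D.~A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In \emph{STOC}, 2004.
\bibitem{Wice} A.~Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
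\end{thebibliography}

\end{document}
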